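\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\begin{document}
\mainmatter
\title{Restricted invertibility from coherence alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that all we know about a matrix is that it has $p$ unit columns and coherence at most $\mu$. How many columns can be selected so that their Gram matrix has smallest eigenvalue above $1-\eps$? Gershgorin's theorem gives about $\eps/\mu$, and the theorem of Marcus, Spielman and Srivastava gives about $\eps^2/\mu^2$, however large $p$ is. We show that the answer is $1$ for $\eps\le\mu$ and grows like $\log p$ for every $\eps>\mu$. For $\eps\ge2\mu$ and large $p$ it is at least of order $\eps^2\log p/(\mu^2\log(1/\mu))$, which is optimal up to the factor $\log(1/\mu)$. Near $\eps=\mu$ we determine it up to an absolute constant. The results strengthen the rank bounds of Welch--Sidelnikov, Alon and Kabatiansky--Levenshtein to restricted invertibility theorems.
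\end{abstract}

\section{Introduction}
{\em Throughout, $X$ is a real matrix with unit columns $X_1,\ldots,X_p$, $p\ge2$, and any number of rows. Logarithms are natural.}

\subsection{Background on column selection}
Write $\mu(X)=\max_{i\ne j}|\la X_i,X_j\ra|$ for the coherence of $X$, and put
\[
\beta_s(X)=\max_{|T|=s}\sigma_{\min}(X_T),\qquad \sigma_{\min}(X_T)^2=\lambda_{\min}(X_T^tX_T),
\]
with $\beta_s(X)=0$ for $s>p$. Lower bounds on $\beta_s$ are called restricted invertibility theorems, after Bourgain and Tzafriri \cite{BT}. Chr\'etien and Ho \cite{CH} proposed to use small coherence in this problem. They bounded the loss in $\lambda_{\min}$ when a column is appended, and derived a greedy selection rule.

Their work suggests asking how much coherence guarantees when the columns are chosen in the best possible way. For $0<\mu<1$ and $0<\eps\le1$, define
\[
\kappa(p,\mu,\eps)=\max\{s:\ \beta_s(X)^2>1-\eps\text{ for all $X$ with $p$ columns and }\mu(X)\le\mu\}.
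\]
The Gram matrix $(1-\mu)I+\mu J$, where $J$ is the all-ones matrix, shows that $\kappa=1$ if $\eps\le\mu$. We study the range $\eps>\mu$.

\subsection{Previous approaches}
Gershgorin's theorem gives $\beta_s^2\ge1-(s-1)\mu$ for $s\le p$. Define the frame potentials
\[
F_q(X)=\frac1{p^2}\sum_{i,j}\la X_i,X_j\ra^{2q}\le\mu(X)^{2q}+\frac1p .
\]
Improving on \cite{SS}, Marcus, Spielman and Srivastava \cite[Theorem 4.1]{MSS} proved
\begin{equation}\label{mss}
\beta_s(X)\ge1-\sqrt{sF_1(X)}.
\end{equation}
Thus $\kappa$ is at least of order $\eps^2/\mu^2$ once $p\ge\mu^{-2}$. This guarantee does not grow further with $p$. Weighting the columns does not change that, since for $(1-\mu)I+\mu J$ every weighted version of $F_1$ is at least $\mu^2$. Naor and Youssef \cite[Theorem 6]{NY} allow the largest singular values to be discarded. Their theorem needs an estimate of the rest of the spectrum as input, and it loses a constant factor in $\sigma_{\min}$, so it does not reach small $\eps$. Results on random submatrices such as \cite{CD} need a bound on $\|X\|$ in addition to the coherence.

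\subsection{Coherence and rank}
The case $\eps=1$ is classical: $d(p,\mu):=\kappa(p,\mu,1)$ is the least rank of a matrix with $p$ columns and coherence at most $\mu$. The Welch--Sidelnikov inequality \cite{We,Si} says that if $X$ has rank at most $k$, then
\begin{equation}\label{welch}
F_q(X)\ge W_q(k):=\prod_{i=0}^{q-1}\frac{2i+1}{k+2i}.
\end{equation}
Alon \cite{Al} proved that $d(p,\mu)\ge c\log p/(\mu^2\log(1/\mu))$ for $p^{-1/2}\le\mu<1/2$. For fixed $\mu$, Kabatiansky and Levenshtein \cite{KL} proved that $d(p,\mu)\ge(1-o(1))\log p/R(\mu)$, where
\begin{equation}\label{rate}
R(\mu)=(1+u)\log(1+u)-u\log u,\qquad u=\tfrac12\big((1-\mu^2)^{-1/2}-1\big).
\end{equation}
This exponent was slightly improved in 2026 \cite{OA}; see \cite{Ba}. As $\mu\to0$ we have $R(\mu)\sim\frac12\mu^2\log(1/\mu)$, whereas random vectors give $d(p,\mu)\le2+2\mu^{-2}\log p$. The gap of $\log(1/\mu)$ is a long-standing open problem. These results produce linearly independent columns, with no control on their conditioning.

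\subsection{Contribution of the paper}
We prove a restricted invertibility version of each of the three classical bounds. For example, fix $\eps$ and let $p\to\infty$ and then $\mu\to0$. We obtain
\begin{equation}\label{headline}
(2-o(1))\frac{(1-\sqrt{1-\eps})^2}{\mu^2\log(1/\mu)}\ \le\ \frac{\kappa(p,\mu,\eps)}{\log p}\ \le\ (2+o(1))\frac{(1-\sqrt{1-\eps})^2}{\mu^2}.
\end{equation}
The two sides are the classical bounds on the rank, multiplied by the same factor. We do not close the gap between them. Since $\kappa(p,\mu,\eps)\le d(p,\mu/\eps)$, any improvement in the order of the left side would improve Alon's bound.

The proofs have two steps. First, if no $k+1$ columns are well invertible, then all columns have a large component under one contraction $Q$ with $\tr Q^2\le k$. Second, the classical bounds survive when the dimension is replaced by $\tr Q^2$. The first step combines \cite{MSS} with the minimax theorem, in the spirit of Nikolov and Talwar \cite{NT}. The second is the main new ingredient. It is not a direct application of the rank bounds, because $Q$ can have full rank and the vectors $QX_j$ need not be incoherent.

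\section{Main results}
Proposition \ref{width} is the first step just described. Theorem \ref{thA} extends both \eqref{mss} and \eqref{welch}. Theorem \ref{thB} bounds $\kappa$ for all values of the parameters, and Theorem \ref{thC} gives the Kabatiansky--Levenshtein constant. The lower bounds in the last two theorems use only the one-sided condition $\la X_i,X_j\ra\le\mu$ for $i\ne j$, so they hold for all spherical codes.

\subsection{The obstruction to selecting $k+1$ columns}
For an integer $k\ge1$, let $\mathcal Q_k$ be the set of symmetric matrices $Q$ with $0\preceq Q\preceq I$ and $\tr Q^2\le k$. Put
\[
w_k(X)=\min_{Q\in\mathcal Q_k}\max_j\|X_j-QX_j\|_2 .
\]
A minimiser $Q$ satisfies, for every $j$,
\begin{equation}\label{large}
\la X_j,QX_j\ra\ge1-w_k(X),\qquad \la X_j,(2Q-Q^2)X_j\ra\ge1-w_k(X)^2 .
\end{equation}

\begin{proposition}\label{width}
We have $\beta_{k+1}(X)\ge w_k(X)$.
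\end{proposition}
\begin{proof}
For a probability vector $\nu$, put
\[
\Sigma=\sum_j\nu_jX_jX_j^t,\qquad \Psi(\nu)=\min_{Q\in\mathcal Q_k}\tr\Sigma(I-Q)^2 .
\]
The function being minimised is convex in $Q$ and linear in $\nu$. The minimax theorem gives $w_k^2=\max_\nu\Psi(\nu)$. By continuity it suffices to prove $\Psi(\nu)\le\beta_{k+1}^2$ for rational $\nu$.

If $\Sigma$ has rank at most $k$, the projection onto its range shows that $\Psi(\nu)=0$. Otherwise there is $\alpha>0$ for which $Q=\Sigma(\Sigma+\alpha I)^{-1}$ has $\tr Q^2=k$. Writing $\lambda_i$ for the eigenvalues of $\Sigma$, we get
\[
\Psi(\nu)\le\sum_i\frac{\alpha^2\lambda_i}{(\alpha+\lambda_i)^2}=\sum_i\frac{\alpha\lambda_i}{\alpha+\lambda_i}-k\alpha .
\]
By Proposition \ref{interlace} in the appendix, there are $j_1,\ldots,j_{k+1}$ such that the $(k+1)$-th largest eigenvalue of $\sum_aX_{j_a}X_{j_a}^t$ is at least the right side. This number is positive, so the indices are distinct. \qed
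\end{proof}

\subsection{Higher frame potentials}
\begin{lemma}\label{moments}
Let $Q$ be symmetric with $\|Q\|\le1$ and $\tr Q^2\le D$, where $D\ge1$. Let $y_1,\ldots,y_m$ satisfy $\la y_j,Qy_j\ra=\delta>0$. Put $M_\ell=m^{-2}\sum_{i,j}\la y_i,y_j\ra^\ell$. Then $M_\ell\ge0$, and for every integer $q\ge0$,
\[
M_{\ell+2}\ge\delta^2\,\frac{2q+1}{D+2q}\,M_\ell\qquad\text{for }\ell\in\{2q,2q+1\}.
\]
In particular $M_{2q}\ge\delta^{2q}W_q(D)$.
\end{lemma}
\begin{proof}
The symmetric tensor $A_\ell=m^{-1}\sum_jy_j^{\otimes\ell}$ has $\|A_\ell\|^2=M_\ell$. Let $\Pi$ be the orthogonal projection onto symmetric tensors. Then
\[
\delta M_\ell=\la A_{\ell+2},Q\otimes A_\ell\ra\le M_{\ell+2}^{1/2}\,\|\Pi(Q\otimes A_\ell)\| .
\]
The tensor $\Pi(Q\otimes A_\ell)$ is an average over the $\binom{\ell+2}2$ choices of the two slots occupied by $Q$. To compute its squared norm, take the inner product of each term with $Q\otimes A_\ell$.
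\begin{itemize}
\item The pair $\{1,2\}$ gives $M_\ell\tr Q^2$.
\item Each of the $2\ell$ pairs meeting $\{1,2\}$ once gives $\|(Q\otimes I)A_\ell\|^2\le M_\ell$.
\item Each of the other $\binom\ell2$ pairs gives $\delta^2M_{\ell-2}$, since contracting $A_\ell$ with $Q$ yields $\delta A_{\ell-2}$.
\end{itemize}
Therefore
\[
\tbinom{\ell+2}2\delta^2M_\ell^2\le M_{\ell+2}\Big((D+2\ell)M_\ell+\tbinom\ell2\delta^2M_{\ell-2}\Big),
\]
where the last term is absent for $\ell<2$. By induction, $\binom{\ell+2}2\delta^2M_\ell\le a_\ell M_{\ell+2}$, where $a_{-2}=a_{-1}=0$ and $a_\ell=a_{\ell-2}+D+2\ell$. (When $M_\ell=0$ the claim is trivial.) Now $a_{2q}=(q+1)(D+2q)$ and $a_{2q+1}=(q+1)(D+2q+2)$. So $\binom{\ell+2}2/a_\ell$ equals $\frac{2q+1}{D+2q}$ for $\ell=2q$, and $\frac{2q+3}{D+2q+2}$ for $\ell=2q+1$. The second fraction is at least the first because $D\ge1$. \qed
\end{proof}

\begin{theorem}\label{thA}
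For every $X$ and all integers $k,q\ge1$,
\[
\beta_{k+1}(X)\ge1-\left(\frac{F_q(X)}{W_q(k)}\right)^{1/(2q)} .
\]
\end{theorem}
\begin{proof}
Put $\delta=1-w_k(X)$. By Proposition \ref{width} it suffices to prove $F_q(X)\ge\delta^{2q}W_q(k)$, and we may assume $\delta>0$. By \eqref{large} there are $t_j\in(0,1]$ such that $y_j=t_jX_j$ satisfies $\la y_j,Qy_j\ra=\delta$. Lemma \ref{moments} gives $F_q(X)\ge M_{2q}\ge\delta^{2q}W_q(k)$. \qed
\end{proof}

The case $q=1$ gives \eqref{mss}. The case $\beta_{k+1}=0$ gives \eqref{welch}, with its exact constant.

Induction shows that $1\cdot3\cdots(2q-1)\ge2(q/2)^q$. Together with the arithmetic-geometric mean inequality, this yields
\begin{equation}\label{Wlow}
W_q(D)\ge2\left(\frac{q}{2(D+q-1)}\right)^q .
\end{equation}
Since $F_q\le\mu^{2q}+1/p$, we obtain the following.

\begin{corollary}
If $\mu(X)\le\mu$ and $p\ge\mu^{-2q}$ for an integer $q\ge1$, then for all $k\ge1$,
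\[
\beta_{k+1}(X)\ge1-\mu\sqrt{2+2(k-1)/q}.
\]
\end{corollary}

\subsection{Down to the threshold $\eps=\mu$}
\begin{lemma}\label{count}
Let $P$ be symmetric with $\|P\|\le1$ and $\tr P^2\le D$, where $D\ge1$. Let $0<2a\le\delta$. Suppose that $y_1,\ldots,y_m$ lie in the unit ball, that $\la y_j,Py_j\ra\ge\delta$ for all $j$, and that $\la y_i,y_j\ra\le a$ for $i\ne j$. Then
\[
m\le(2/a)^{3+4Da^2/\delta^2}.
\]
\end{lemma}
\begin{proof}
Shrinking the vectors, we may assume $\la y_j,Py_j\ra=\delta$. Let $q=\lfloor2Da^2/\delta^2\rfloor$. Then
\begin{equation}\label{qq}
(q+1)\delta^2\ge2Da^2,\qquad q\delta^2\ge4qa^2 .
\end{equation}
Adding these and using Lemma \ref{moments}, we get $M_{\ell+2}\ge2a^2M_\ell$ for $\ell=2q,2q+1$. The polynomial $t^{2q}(t+a)^2(t-a)$ is nonpositive for $t\le a$ and is at most $2$ on $[0,1]$. Averaging it over the $m^2$ inner products gives
\[
\frac2m\ge(M_{2q+3}-a^2M_{2q+1})+a(M_{2q+2}-a^2M_{2q})\ge\frac a2M_{2q+2}.
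\]
By \eqref{qq}, $2(D+q)\le\frac32(q+1)\delta^2/a^2$. Hence Lemma \ref{moments} and \eqref{Wlow} give $M_{2q+2}\ge2(2a^2/3)^{q+1}\ge2(a/2)^{2q+2}$. Thus $m\le(2/a)^{2q+3}$. \qed
\end{proof}

\begin{theorem}\label{thB}
Let $0<\mu<\eps\le1$ and $\gamma=\min(\mu,\eps-\mu)$. Then
\[
\frac{\eps^2}{128\mu^2}\left(\frac{\log p}{\log(17/\gamma)}-3\right)\le\kappa(p,\mu,\eps)\le d(p,\mu/\eps)\le2+\frac{2\log p}{-\log(1-\mu^2/\eps^2)} .
\]
\end{theorem}
\begin{proof}
The upper bounds are proved in Section \ref{exlow}. For the lower bound, let $k=\kappa(p,\mu,\eps)\ge1$. By Proposition \ref{width}, some $X$ with $\mu(X)\le\mu$ has $w_k(X)^2\le1-\eps$. Take $Q$ as in \eqref{large} and put $P=2Q-Q^2$. Then
\[
0\preceq P\preceq I,\qquad\tr P^2\le4k,\qquad\la X_j,PX_j\ra\ge\eps .
\]
We must show that
\begin{equation}\label{goal}
p\le(17/\gamma)^{3+128k\mu^2/\eps^2}.
\end{equation}
If $\eps\ge2\mu$, this follows from Lemma \ref{count} with $a=\mu$, $\delta=\eps$ and $D=4k$.

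Suppose $\eps<2\mu$, so that $\gamma=\eps-\mu$. We pass to columns with a nearly common component and remove it; compare the projection method of \cite{BDKS}. Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\dim E\le16k$. Write $X_j=u_j+z_j$ with $u_j\in E$ and $z_j\in E^\perp$. Cover the unit ball of $E$ by at most $(17/\gamma)^{16k}$ balls of radius $\gamma/8$.

Let $S\ne\emptyset$ be the set of $j$ for which $u_j$ lies in a given ball. Let $u$ be the longest of these $u_j$, and put $a=\eps-\|u\|_2^2$. For $i,j\in S$ we have
\[
\la u_i,u_j\ra\ge\|u\|_2^2-\|u_i-u\|_2-\|u_j-u\|_2\ge\|u\|_2^2-\gamma/2 .
\]
Consequently
\[
\la z_i,z_j\ra\le a-\gamma/2\quad(i\ne j),\qquad\la z_j,2Pz_j\ra\ge2a .
\]
If $a\le\gamma/4$, expanding $\|\sum_{j\in S}z_j\|_2^2\ge0$ gives $|S|\le1+4/\gamma$. Otherwise apply Lemma \ref{count} to the restriction of $2P$ to $E^\perp$, which has norm at most $1$, with $D=16k$ and $\delta=2a$. In both cases $|S|\le(8/\gamma)^{3+16k}$. Summing over the balls gives $p\le(17/\gamma)^{3+32k}$. This implies \eqref{goal} because $\eps<2\mu$. \qed
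\end{proof}

\begin{corollary}\label{tight}
Suppose $p\ge(17/\gamma)^4$. The outer bounds in Theorem \ref{thB} differ by a factor $O(\log(2/\mu))$, uniformly in $p$ and $\eps$. If moreover $\eps\le\mu+\mu^2$, then, with absolute implied constants,
\[
\kappa(p,\mu,\eps)\asymp\frac{\log p}{\log(17/(\eps-\mu))}.
\]
\end{corollary}
\begin{proof}
Put $H=-\log(1-\mu^2/\eps^2)\le\log(1/\gamma)$. The ratio of the bounds is $O(\mu^2\eps^{-2}H^{-1}\log(17/\gamma))$. If $\eps\ge2\mu$, use $H\ge\mu^2/\eps^2$. If $\eps<2\mu$, use
\[
H\ge\max\Big(\log\frac43,\ \log\frac\mu{2\gamma}\Big),\qquad\log\frac{17}\gamma=\log\frac\mu{2\gamma}+\log\frac{34}\mu .
\]
When $\gamma\le\mu^2$, the last term is at most $\log68+\log(\mu/(2\gamma))=O(H)$. \qed
\end{proof}

\subsection{Many columns: the Kabatiansky--Levenshtein constant}
For a tight frame in dimension $n$, \eqref{mss} reads $\beta_s\ge1-\sqrt{s/n}$. The next theorem gives the same estimate for every incoherent matrix, with $n$ replaced by the Kabatiansky--Levenshtein bound $\log p/R(\mu)$. It is proved in Appendix \ref{appKL}.

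\begin{theorem}\label{thC}
Fix $0<\mu<1/3$. If $\mu(X)\le\mu$ and $k\ge8\log p$, then
\[
\beta_{k+1}(X)\ge1-\sqrt{\frac{kR(\mu)}{\log p}}-o(1)\qquad(p\to\infty),
\]
uniformly in $X$ and $k$.
\end{theorem}

\begin{corollary}\label{limit}
Let $c_\eps=(1-\sqrt{1-\eps})^2$. If $8R(\mu)<c_\eps$, then
\[
\liminf_{p\to\infty}\frac{\kappa(p,\mu,\eps)}{\log p}\ge\frac{c_\eps}{R(\mu)} .
\]
\end{corollary}
\begin{proof}
Since $R(1/3)=0.136\ldots>1/8$, we have $\mu<1/3$. Apply Theorem \ref{thC} with $k=\lceil A\log p\rceil$, for any $A$ with $8\le A<c_\eps/R(\mu)$. \qed
\end{proof}
This proves the left side of \eqref{headline}. The right side is proved in Section \ref{exgauss}.

\section{A greedy algorithm attaining the bounds}
All our lower bounds are proved for $w_k(X)$, which is the value of a convex program. They are therefore attained by Algorithm \ref{alg}. Its loop is that of \cite[Section 4.1]{MSS}, run with optimised weights.

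\begin{algorithm}[ht]
\caption{Weighted greedy selection of $k+1$ columns}\label{alg}
\begin{algorithmic}[1]
\State Find a probability vector $\nu$ maximising the concave function $\Psi$.
\State Let $r_1,\ldots,r_{k+1}$ denote independent random columns with law $\nu$.
\For{$s=1,\ldots,k+1$}
\State Choose $j_s$ to maximise the $(k+1)$-th largest root of
\[
\mathbb E\det\Big(xI-\sum_{a\le s}X_{j_a}X_{j_a}^t-\sum_{a>s}r_ar_a^t\Big).
\]
\EndFor
\State Return $T=\{j_1,\ldots,j_{k+1}\}$.
\end{algorithmic}
\end{algorithm}

Suppose $w_k(X)>0$. By the proofs of Propositions \ref{width} and \ref{interlace}, the root is initially at least $w_k(X)^2$. By interlacing it never decreases, so $\sigma_{\min}(X_T)\ge w_k(X)$. The expectations depend on $\nu$ only through $\Sigma$, and \cite{MSS} computes them deterministically in polynomial time.

\section{Examples}
\subsection{The identity plus a matrix of low rank}\label{exlow}
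Let $v$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Then $v_1^2$ has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$. Hence
\begin{equation}\label{cap}
\mathbb P(|v_1|>\rho)\le(1-\rho^2)^{(d-1)/2}.
\end{equation}
If the right side is at most $1/p$, we can choose $p$ vectors of coherence at most $\rho$ one at a time. With $\rho=\mu/\eps$, this standard argument gives the last inequality of Theorem \ref{thB}.

Now let $G$ be the Gram matrix of $p$ unit vectors with coherence at most $\mu/\eps$ and rank $d=d(p,\mu/\eps)$. Then $(1-\eps)I+\eps G$ is the Gram matrix of unit vectors with coherence at most $\mu$. Each of its principal submatrices of order $d+1$ has $1-\eps$ as an eigenvalue. Thus $\kappa(p,\mu,\eps)\le d(p,\mu/\eps)$.

\subsection{Gaussian matrices}\label{exgauss}
We prove the right side of \eqref{headline}. The use of Gaussian matrices follows a remark in \cite[Section 1]{MSS}, and the concentration argument is that of \cite{GZ}. The case $\eps=1$ is contained in Theorem \ref{thB}, so let $\eps<1$. Fix $y\in(c_\eps,1)$, and $\theta<1$ such that $t:=\theta\sqrt{1-\eps}>1-\sqrt y$. Put
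\[
n=\lceil1+2\mu^{-2}\log(8p)\rceil,\qquad s=\lfloor yn\rfloor .
\]
Let $Z$ be an $n\times4p$ matrix with independent $N(0,1/n)$ entries.

For $|T|=s$, let $\phi(Z_T)=s^{-1}\sum_i(t-\sigma_i(Z_T))_+$. By the Marchenko--Pastur law, its mean tends to a number $z>0$ depending only on $y$ and $t$. The function $\phi$ is $s^{-1/2}$-Lipschitz in the Frobenius norm, so Gaussian concentration gives
\[
\mathbb P(\sigma_{\min}(Z_T)\ge t)\le\exp\big(-(1-o(1))nsz^2/2\big).
\]
There are at most $(4p)^s\le\exp(ns\mu^2/2)$ sets $T$. If $\mu<z$, then with probability tending to $1$ all of them have $\sigma_{\min}(Z_T)<t$.

Call a column good if its norm is at least $\theta$ and the cosine of its angle with every other column lies in $[-\mu,\mu]$. By \eqref{cap}, each column is good with probability at least $1/2-o(1)$. So with probability at least $1/3-o(1)$ there are $p$ good columns. Normalising them gives $X$ with $\mu(X)\le\mu$ and $\beta_s(X)<t/\theta=\sqrt{1-\eps}$. Hence $\limsup_p\kappa/\log p\le2y/\mu^2$ for all $\mu<z$. Since $y$ can be arbitrarily close to $c_\eps$, the claim follows.

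\subsection{The least-correlation rule}
The rule of \cite{CH} appends a column minimising $\|X_T^tX_j\|_2$. It cannot replace Algorithm \ref{alg}. Let $0<a<\mu\le1/4$ and $b=\lfloor1/(2\mu)\rfloor$, and consider $m\ge2$ blocks of $b$ columns with Gram matrix
\[
\mu J_{mb}+I_m\otimes\big((1+a)I_b-(\mu+a)J_b\big)\succeq0 .
\]
The inner products are $-a$ within a block and $\mu$ between blocks. From any starting column, the rule stays in one block until it is exhausted. After $s\le b$ steps the smallest eigenvalue is $1-(s-1)a$, which tends to Gershgorin's bound as $a\to\mu$. This happens for every $m$, although one column from each block gives $m$ columns with smallest eigenvalue $1-\mu$.

\section{Conclusion and perspectives}
Coherence at most $\mu$ forces a submatrix with a number of columns proportional to $\log p$ and with $\sigma_{\min}^2$ above any given level below $1-\mu$. Both the level $1-\mu$ and the order $\log p$ are best possible. Two questions remain.
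\begin{itemize}
\item \textbf{Selection and rank.} Is $\kappa(p,\mu,1/2)\ge c\,d(p,\mu)$ for an absolute constant $c$, when $\mu$ is small and $p$ is large? This might be decidable without knowing the order of either side.
\item \textbf{The intermediate range.} For large $p$, we place $\kappa(p,\mu,2\mu)$ between constant multiples of $\log p/\log(1/\mu)$ and $\log p$. Here the comparison with $d(p,\mu/\eps)$ is no obstacle to removing the logarithm.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Al} N. Alon, \emph{Perturbed identity matrices have high rank: proof and applications}, Combin. Probab. Comput. 18 (2009), 3--15.
\bibitem{BDKS} I. Balla, F. Dr\"axler, P. Keevash and B. Sudakov, \emph{Equiangular lines and spherical codes in Euclidean space}, arXiv:1606.06620.
\bibitem{Ba} A. Barg, \emph{Comments on the recent improvements of the MRRW bounds}, arXiv:2609.01860.
\bibitem{BN} A. Barg and D. Nogin, \emph{Spectral approach to linear programming bounds on codes}, Probl. Inf. Transm. 42 (2006), 77--89.
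\bibitem{BT} J. Bourgain and L. Tzafriri, \emph{Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis}, Israel J. Math. 57 (1987), 137--224.
\bibitem{CD} S. Chr\'etien and S. Darses, \emph{Invertibility of random submatrices via tail decoupling and a matrix Chernoff inequality}, arXiv:1103.3063.
\bibitem{CH} S. Chr\'etien and O. Ho, \emph{Feature selection in weakly coherent matrices}, arXiv:1804.01119.
\bibitem{GZ} A. Guionnet and O. Zeitouni, \emph{Concentration of the spectral measure for large matrices}, Electron. Commun. Probab. 5 (2000), 119--136.
\bibitem{KL} G. Kabatiansky and V. Levenshtein, \emph{Bounds for packings on a sphere and in space}, Probl. Inf. Transm. 14 (1978), 1--17.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava, \emph{Interlacing families III: sharper restricted invertibility estimates}, arXiv:1712.07766.
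\bibitem{NY} A. Naor and P. Youssef, \emph{Restricted invertibility revisited}, arXiv:1601.00948.
\bibitem{NT} A. Nikolov and K. Talwar, \emph{Approximating hereditary discrepancy via small width ellipsoids}, arXiv:1311.6204.
\bibitem{OA} OpenAI, manuscript of August 2026, Chapter 2 (on binary and spherical codes).
\bibitem{Si} V. Sidelnikov, \emph{New bounds for densest packing of spheres in $n$-dimensional Euclidean space}, Math. USSR Sb. 24 (1974), 147--157.
\bibitem{SS} D. Spielman and N. Srivastava, \emph{An elementary proof of the restricted invertibility theorem}, Israel J. Math. 190 (2012), 83--91.
\bibitem{We} L. Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory 20 (1974), 397--399.
\bibitem{Zu} N. Zubrilina, \emph{Beyond Cohn--Elkies}, arXiv:2612.31342.
\end{thebibliography}

\appendix
\section{Interlacing families}
The following is contained in the proof of \cite[Theorem 4.4]{MSS}, apart from the gain of one $\alpha$.

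\begin{proposition}\label{interlace}
Let $X$ have $n\ge k+1$ rows, let $\nu$ be a rational probability vector, and let $\lambda_i$ be the eigenvalues of $\sum_j\nu_jX_jX_j^t$. For every $\alpha>0$ there are $j_1,\ldots,j_{k+1}$ such that the $(k+1)$-th largest eigenvalue of $\sum_aX_{j_a}X_{j_a}^t$ is at least $\sum_i\alpha\lambda_i/(\alpha+\lambda_i)-k\alpha$.
\end{proposition}
\begin{proof}
By repeating columns we may take $\nu$ uniform. Draw $k+1$ columns $r_a$ independently. We use three results of \cite{MSS}.
\begin{enumerate}
\item The expected characteristic polynomial of $\sum_ar_ar_a^t$ is $x^{n-k-1}f(x)$, where $f=\prod_i(1-\lambda_i\partial_x)x^{k+1}$ (Lemma 4.2 there).
\item This polynomial is real-rooted, and for some outcome the $(k+1)$-th largest eigenvalue is at least its $(k+1)$-th largest root (Theorems 2.6 and 2.7).
\item For a polynomial $g$ with real roots $x_i$, let $b(g)$ be the point below all roots at which $\sum_i(x_i-b)^{-1}=1/\alpha$. For $\lambda\ge0$, the polynomial $(1-\lambda\partial_x)g$ is real-rooted and $b((1-\lambda\partial_x)g)\ge b(g)+\alpha\lambda/(\alpha+\lambda)$ (Lemma 4.3).
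\end{enumerate}
It remains to note that $b(x^{k+1})=-(k+1)\alpha$ and that every root of $f$ is at least $b(f)+\alpha$. \qed
\end{proof}

\section{Proof of Theorem \ref{thC}}\label{appKL}
We first recall the kernels behind the bound of \cite{KL}, in the spectral form of \cite{BN}. For a kernel, $K\succeq0$ means positive semidefinite and $K\ge0$ means pointwise nonnegative.

\begin{lemma}\label{kernel}
Let $0<\lambda<1$ and $r>R(\lambda)$. There is $C$ such that, for every $d\ge1$, some kernel $K$ on the unit sphere of $\mathbb R^d$ satisfies
\[
K\ge0,\qquad K(x,x)=1,\qquad(\la x,y\ra-\lambda)K\succeq0,\qquad K-e^{-rd}/C\succeq0 .
\]
\end{lemma}
\begin{proof}
It suffices to treat large $d$, since kernels restrict to smaller spheres. Let $h(u)=(1+u)\log(1+u)-u\log u$. By \eqref{rate} we can choose $u>0$ and an integer $m$ with
\[
h(u)<r,\qquad\frac{2\sqrt{u(1+u)}}{1+2u}\cos\frac\pi{m+1}>\lambda .
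\]
The Gegenbauer polynomials $G_\ell$, normalised by $G_\ell(1)=1$, define positive semidefinite kernels and satisfy
\[
(2\ell+d-2)\,tG_\ell=(\ell+d-2)G_{\ell+1}+\ell G_{\ell-1}.
\]
Truncate the matrix of multiplication by $t$ to the $m$ consecutive indices starting at $\ell_0=\lceil ud\rceil$. As $d\to\infty$ it tends to the tridiagonal matrix with zero diagonal and off-diagonal entries $(1+u)/(1+2u)$ and $u/(1+2u)$. Its Perron eigenvalue therefore exceeds $\lambda$ for large $d$.

Let $(f_\ell)$ be the Perron vector with sum $1$, and put $\Phi=\sum f_\ell G_\ell$. Both $\Phi$ and $(t-\lambda)\Phi$ are nonnegative combinations of the $G_\ell$. By the Schur product theorem, $K=\Phi(\la x,y\ra)^2$ is positive semidefinite and has the first three properties. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$. The Gegenbauer coefficients of $K$ are nonnegative, and the constant one is
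\[
\sum_\ell\frac{f_\ell^2}{N_\ell}\ge\Big(\sum_{\ell<\ell_0+m}N_\ell\Big)^{-1}\ge\binom{\ell_0+m+d}d^{-1}=e^{-(h(u)+o(1))d}.
\]
This gives the fourth property. \qed
\end{proof}

\begin{lemma}\label{concave}
The function $\sqrt R$, with $R(0)=0$, is strictly increasing and concave on $[0,1/3]$.
\end{lemma}
\begin{proof}
For $0<\lambda\le1/3$, put $\omega=\sqrt{1-\lambda^2}$, $u=(1-\omega)/(2\omega)$ and $L=\log(1+1/u)=2\log((1+\omega)/\lambda)$. Then $\omega\ge0.94$, $L\ge3$ and $\lambda L\le2\lambda\log(2/\lambda)\le1.2$. Also
\[
R\le u(L+1)=\frac{\lambda^2(L+1)}{2\omega(1+\omega)},\qquad R'=\frac{\lambda L}{2\omega^3},\qquad R''=\frac{L(1+2\lambda^2)-2\omega}{2\omega^5}>0 .
\]
So the concavity condition $2RR''\le(R')^2$ follows from
\[
(L+1)\big(L(1+2\lambda^2)-2\omega\big)-\tfrac12(1+\omega)L^2\le0 .
\]
Since $1-\omega\le\lambda^2$, the left side is at most
\[
\tfrac52\lambda^2L^2+L(1+2\lambda^2-2\omega)-2\omega\le3.6-1.95-1.88<0 . \eqno\qed
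\]
\end{proof}

The next lemma is the Kabatiansky--Levenshtein bound with $\tr Q^2/\delta^2$ in place of the dimension. We use a separate kernel on each spectral band of $Q$, chosen so that a direction with eigenvalue $t$ contributes at most $ct^2$ to the exponent.

\begin{lemma}\label{aniso}
Let $0<\mu<1/3$, $0<\delta\le1$ and $R(\mu)/\delta^2<c\le R(1/3)$. There is $C=C(\mu,\delta,c)$ with the following property. If $0\preceq Q\preceq I$, if $\la X_j,QX_j\ra\ge\delta$ for all $j$, and if $\la X_i,X_j\ra\le\mu$ for $i\ne j$, then $p\le C\exp(c\tr Q^2)$.
\end{lemma}
\begin{proof}
Choose $c'$ with $R(\mu)/\delta^2<c'<c$. Define $g:[0,1]\to[0,1/3]$ by $R(g(t))=c't^2$. By Lemma \ref{concave}, $g$ is continuous, increasing and convex. Moreover $g(0)=0$ and $g(\delta)>\mu$. Choose an integer $B>1/\delta$ such that
\[
3\tau:=g(\delta-1/B)-\mu>0 .
\]
Below, $C_1$ and $C_2$ depend only on these choices.

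For $0\le b\le B$, let $E_b$ be spanned by the eigenvectors of $Q$ with eigenvalue in $[b/B,(b+1)/B)$. Omit those $b$ with $E_b=\{0\}$. Write $X_j=\sum_b\rho_{jb}v_{jb}$, with $\rho_{jb}\ge0$ and $v_{jb}$ a unit vector in $E_b$. The vectors $(\rho_{jb})_b$ are unit vectors in dimension at most $B+1$. Hence there is a set $S$ of at least $p/C_1$ indices on which they are within distance $\tau$ of each other.

Let $(\rho_b)$ be one of these vectors, and put $Y_j=\sum_b\rho_bv_{jb}$ for $j\in S$. Each $Y_j$ is a unit vector within $\tau$ of $X_j$. So $\la Y_i,Y_j\ra\le\mu+2\tau$ for $i\ne j$. Since $\sum_b\rho_b^2\,b/B\ge\delta-1/B$, Jensen's inequality gives
\[
\Lambda:=\sum_b\rho_b^2\,g(b/B)\ge\mu+3\tau .
\]

For $b\ge1$, let $K^{(b)}$ be the kernel on the sphere of $E_b$ given by Lemma \ref{kernel} with $\lambda=g(b/B)$ and $r=c(b/B)^2$. Let $K^{(0)}=1$. For $i,j\in S$ put $K_{ij}=\prod_bK^{(b)}(v_{ib},v_{jb})$, so that $K_{ij}\ge0$ and $K_{ii}=1$. We have $\sum_b(b/B)^2\dim E_b\le\tr Q^2$, so the Schur product theorem gives
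\[
\sum_{i,j}K_{ij}\ge|S|^2\exp(-c\tr Q^2)/C_2 .
\]
By the same theorem, the matrix with entries
\[
(\la Y_i,Y_j\ra-\Lambda)K_{ij}=\sum_b\rho_b^2\big(\la v_{ib},v_{jb}\ra-g(b/B)\big)K_{ij}
\]
is positive semidefinite, so the sum of its entries is nonnegative. Therefore
\[
\tau\sum_{i,j}K_{ij}\le\sum_{i,j}(\la Y_i,Y_j\ra-\mu-2\tau)K_{ij}\le|S|,
\]
where the last step drops the nonpositive off-diagonal terms. It follows that $p\le C_1C_2\tau^{-1}\exp(c\tr Q^2)$. \qed
\end{proof}

We can now prove Theorem \ref{thC}. By Proposition \ref{width} it suffices to prove the bound for $w_k(X)$. If that bound fails, there are $\xi>0$ and a sequence of pairs $(X,k)$ with $p\to\infty$, $k\ge8\log p$ and
\[
1-w_k(X)\ge\sqrt{kR(\mu)/\log p}+\xi .
\]
Then $k/\log p$ is bounded, and we may assume that it tends to some $A\ge8$. Put $\delta=\sqrt{AR(\mu)}+\xi/2\le1$. Choose $c$ with $R(\mu)/\delta^2<c<1/A$; then $c<1/8<R(1/3)$. For large $p$, \eqref{large} and Lemma \ref{aniso} give $\log p\le ck+O(1)$. In the limit $1\le cA$, a contradiction. \qed

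\begin{remark}
The function $R$ enters only through Lemmas \ref{kernel} and \ref{concave} and the value $R(1/3)$. Any continuous function satisfying the two lemmas can replace it, with $1/R(1/3)$ in place of $8$. The improvement in \cite{OA} also comes from kernels with the four properties of Lemma \ref{kernel}; see the proof of \cite[Lemma 6]{Zu}. We have not computed the resulting gain.
\end{remark}

\end{document}
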